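# Block-sparse recovery by the mixed $\ell_2/\ell_p$ model: a short proof by sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Li and Fang proved that mixed $\ell_2/\ell_p$ minimization, $0<p<1$, recovers nearly block-sparse signals from measurements with bounded noise when the matrix satisfies a block restricted isometry condition. In this article, we prove their theorem by one variance computation followed by the usual cone inequality. The reconstruction error is written as the mean of a random block-sparse vector, which keeps the large blocks and samples the small ones by Maurey's method. No sorting, partition into groups or separate tail estimate is needed. The proof gives smaller constants under the same condition, and it uses the upper isometry bound only on single blocks.

**Keywords:** block sparsity; non-convex recovery; restricted isometry property; Maurey's empirical method

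## 1. Introduction

Compressed sensing [1,2] asks for a sparse signal $x\in\mathbb R^N$ to be recovered from measurements $y=\Phi x+e$, where $\Phi\in\mathbb R^{M\times N}$ has fewer rows than columns and $\|e\|_2\le\varepsilon$. A standard family of decoders is

$$\min_z\ \sum_{i=1}^N|z_i|^p\quad\text{s.t.}\quad\|y-\Phi z\|_2\le\varepsilon. \tag{1}$$

For $p=1$, Candès, Romberg and Tao [2] bounded the reconstruction error under the restricted isometry property (RIP). For $0<p<1$, Chartrand [3] obtained exact recovery under a weaker condition, and Saab and Yılmaz [4] treated noisy measurements of arbitrary signals. When the nonzero entries come in blocks, the absolute values in (1) are replaced by Euclidean norms of blocks. Eldar and Mishali [5] analysed this model for $p=1$, and Yin, Li and Fang [6] for $0<p<1$; see also Wang, Wang and Xu [7].

Two methods of proof are common. The first, used in [2,4,6], sorts the error, cuts it into groups of equal size and compares each group with its predecessor. The second, due to Cai and Zhang [8], splits the error at a threshold and writes the small part as a convex combination of sparse vectors by means of a polytope lemma. It was carried over to $p<1$ by Song and Xia [9] and to blocks by Chen and Li [10]. Both methods estimate the leading part of the error first and the remainder afterwards.

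A third method comes from the study of heavy-tailed random matrices. Oliveira [11] and Lecué and Mendelson [12] used Maurey's empirical method [13] to extend a lower bound from sparse vectors to all vectors, at the price of an $\ell_1$ term. In particular, Theorem B of [12] derives exact $\ell_1$ recovery from a lower isometry bound and a bound on the columns. Lemma 2.7 of [12] is the closest precursor of our argument.

In this article, we prove the main theorem of [6] by combining that sampling argument with a threshold as in [8,9]. Keeping the large entries of a vector and sampling the others is also a known compression device in numerical linear algebra [14]. Our contribution is to show that this combination bounds the whole error at once, with the dependence on $p$ required in [6]. The proof relies on none of the cited results.

Section 2 fixes the notation and recalls the theorem of [6]. Section 3 states and proves the recovery results. Section 4 compares the constants, the hypotheses and the proofs, and Section 5 concludes.

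## 2. Block sparsity and block RIP

A vector $x\in\mathbb R^N$ is divided into $n$ blocks $x[1],\dots,x[n]$ of length $d=N/n$. It is *$K$-block-sparse* if at most $K$ of its blocks are nonzero. For $T\subseteq\{1,\dots,n\}$, the vector $x_T\in\mathbb R^N$ agrees with $x$ on the blocks in $T$ and vanishes elsewhere. Throughout, $0<p\le1$, and as in [6] we write

$$\|x\|_{(2,p)}=\sum_{i=1}^n\|x[i]\|_2^p,$$

without a $p$th root. This functional satisfies the triangle inequality, because $(u+v)^p\le u^p+v^p$ for $u,v\ge0$. The mixed $\ell_2/\ell_p$ model is

$$\min_z\ \|z\|_{(2,p)}\quad\text{s.t.}\quad\|y-\Phi z\|_2\le\varepsilon. \tag{2}$$

The objective is continuous and coercive, so (2) has a solution whenever it is feasible. By a solution we always mean a global minimizer.

The matrix $\Phi$ has the block RIP (B-RIP) of order $s$ with constant $\delta_s\in(0,1)$ if

$$(1-\delta_s)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta_s)\|v\|_2^2$$

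for every $s$-block-sparse $v$ [5]. Fix positive integers $K<L$ and put $\tau=L/K$. We consider the block version of Chartrand's condition,

$$\tau^{2/p-1}\delta_{K+L}+\delta_L<\tau^{2/p-1}-1, \tag{3}$$

that is, $(1+\delta_L)/(1-\delta_{K+L})<\tau^{2/p-1}$. The same inequality with the exponent $1/p$, as in condition (17) of [6], implies (3), since $1/p\le2/p-1$.

Let $T_0$ index the $K$ blocks of $x$ of largest Euclidean norm. Theorem 3 of [6] bounds the error of a solution $x'$ of (2) by

$$\|x'-x\|_2\le\Big(C_1\varepsilon^p+C_2\|x_{T_0^c}\|_{(2,p)}\Big)^{1/p}, \tag{4}$$

where, with $\gamma=(2/p-1)^{-p/2}$,

$$C_1=\frac{2(1+\gamma\tau^{p/2-1})}{(1-\delta_{K+L})^{p/2}-(1+\delta_L)^{p/2}\tau^{p/2-1}},\qquad
C_2=\frac{2(1+\delta_L)^{p/2}\,C_1+2\gamma}{L^{1-p/2}}. \tag{5}$$

Here $C_2$ is the constant of [6], expressed through $C_1$.

## 3. Recovery by the non-convex model

We first explain the idea and isolate the properties of $\Phi$ that it needs. We then state the results for exact and robust recovery, and prove the most general one.

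### 3.1. Motivation

The B-RIP cannot be applied to the error $h=x'-x$, which need not be block-sparse. It can be applied to a random block-sparse vector $Z$ with mean $h$, and the only loss is the variance of $\Phi Z$. Sampling all of $h$ with $L$ draws, as in [12], gives a variance bound with the factor $L^{-1}$, whereas (3) calls for $L^{1-2/p}$. The better factor appears if the large blocks are kept exactly and the remaining draws are spent on the small ones.

We use only the following hypothesis on $\Phi$, for some $a,b>0$:

$$\begin{cases}
\|\Phi v\|_2\ge a\|v\|_2&\text{for every $(K+L)$-block-sparse }v,\\
\|\Phi v\|_2\le b\|v\|_2&\text{for every $1$-block-sparse }v,\\
\Delta:=a^p-b^p\tau^{p/2-1}>0.
\end{cases}\tag{H}$$

The last line says that $b^2/a^2<\tau^{2/p-1}$. Thus (3) implies (H), with $a^2=1-\delta_{K+L}$ and $b^2=1+\delta_L$. Under (H), we set

$$D_1=\frac{2^p}{\Delta},\qquad D_2=\frac{2b^p}{L^{1-p/2}\Delta}.$$

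### 3.2. Exact recovery

**Theorem 1.** *Suppose that $\Phi$ satisfies (H). If $x$ is $K$-block-sparse and $y=\Phi x$, then $x$ is the only solution of (2) with $\varepsilon=0$.*

### 3.3. Robust recovery

We next allow noise, first for block-sparse signals and then for arbitrary ones.

**Theorem 2.** *Suppose that $\Phi$ satisfies (H). If $x$ is $K$-block-sparse and $\|y-\Phi x\|_2\le\varepsilon$, then every solution $x'$ of (2) satisfies $\|x'-x\|_2\le D_1^{1/p}\varepsilon$.*

**Theorem 3.** *Suppose that $\Phi$ satisfies (H). Let $x\in\mathbb R^N$ satisfy $\|y-\Phi x\|_2\le\varepsilon$, and let $T_0$ be any set of at most $K$ block indices. Then every solution $x'$ of (2) satisfies*

$$\|x'-x\|_2^p\le D_1\varepsilon^p+D_2\|x_{T_0^c}\|_{(2,p)}. \tag{6}$$

*In particular, the B-RIP condition (3) implies (4) with the constants (5).*

**Proof.** Put $h=x'-x$ and $m=\|h_{T_0^c}\|_{(2,p)}$, and fix any $t>(m/L)^{1/p}$. Separate the large and the small blocks outside $T_0$:

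$$J=\{i\notin T_0:\|h[i]\|_2>t\},\qquad R=\{i\notin T_0:0<\|h[i]\|_2\le t\}.$$

Since $\min(1,u)\le u^p$ for $u\ge0$,

$$|J|+\sum_{i\in R}\frac{\|h[i]\|_2}{t}\le\frac m{t^p}<L.$$

Hence $q=L-|J|$ is a positive integer, and the numbers $\pi_i=\|h[i]\|_2/(qt)$, $i\in R$, have sum less than $1$.

Let $Y$ equal $t\,h_{\{i\}}/\|h[i]\|_2$ with probability $\pi_i$ for each $i\in R$, and equal $0$ otherwise. Then $Y$ is $1$-block-sparse, $\|Y\|_2\le t$ and $\mathbb EY=h_R/q$. With independent copies $Y_1,\dots,Y_q$ of $Y$, the vector

$$Z=h_{T_0\cup J}+Y_1+\dots+Y_q$$

has mean $h$ and at most $K+|J|+q=K+L$ nonzero blocks. By Jensen's inequality, (H), and the additivity of variance over independent summands,

$$\begin{aligned}
a^2\|h\|_2^2\le a^2\,\mathbb E\|Z\|_2^2\le\mathbb E\|\Phi Z\|_2^2
&=\|\Phi h\|_2^2+q\big(\mathbb E\|\Phi Y\|_2^2-\|\mathbb E\Phi Y\|_2^2\big)\\
&\le\|\Phi h\|_2^2+Lb^2t^2.
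\end{aligned}$$

Let $t$ decrease to $(m/L)^{1/p}$ and raise both sides to the power $p/2$. This power is subadditive, so

$$a^p\|h\|_2^p\le\|\Phi h\|_2^p+b^pL^{p/2-1}m. \tag{7}$$

The rest is the usual cone argument. Both $x$ and $x'$ are feasible, so $\|\Phi h\|_2\le2\varepsilon$. Minimality of $x'$ and the triangle inequality give

$$\|x_{T_0}\|_{(2,p)}+\|x_{T_0^c}\|_{(2,p)}\ge\|x+h\|_{(2,p)}\ge\|x_{T_0}\|_{(2,p)}-\|h_{T_0}\|_{(2,p)}+m-\|x_{T_0^c}\|_{(2,p)}.$$

By Hölder's inequality, $\|h_{T_0}\|_{(2,p)}\le K^{1-p/2}\|h\|_2^p$, and therefore

$$m\le K^{1-p/2}\|h\|_2^p+2\|x_{T_0^c}\|_{(2,p)}. \tag{8}$$

Substituting (8) in (7) yields

$$\Delta\|h\|_2^p\le(2\varepsilon)^p+2b^pL^{p/2-1}\|x_{T_0^c}\|_{(2,p)},$$

which is (6).

Under (3), take $a^2=1-\delta_{K+L}$ and $b^2=1+\delta_L$. Then $\Delta$ is the denominator of $C_1$, so $C_1>2/\Delta\ge D_1$ and $C_2>4b^p/(L^{1-p/2}\Delta)=2D_2$. Thus (6) implies (4). $\square$

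**Remark 1.** For a $K$-block-sparse signal, let $T_0$ index its nonzero blocks. The last term of (6) then vanishes, which proves Theorem 2, and setting $\varepsilon=0$ proves Theorem 1. Since (3) implies (H) with $D_1<C_1$, these contain Theorems 1 and 2 of [6].

**Remark 2.** The randomness is only a finite average inside the proof. The conclusions are deterministic and hold for all signals at once.

## 4. Comparisons

### 4.1. Constants and hypotheses

Under (3), the proof above gives $D_1<C_1$ and $D_2<C_2/2$ for all admissible parameters. Table 1 shows the values in the example of [4, Remark 2.3].

**Table 1.** Coefficients in the bound for $\|x'-x\|_2^p$ when $p=1/2$, $\tau=3$ and $\delta_L=\delta_{K+L}=1/2$.

| Result | Coefficient of $\varepsilon^p$ | Coefficient of $K^{p/2-1}\Vert x_{T_0^c}\Vert_{(2,p)}$ |
|---|---|---|
| Yin, Li and Fang [6] | 7.50 | 7.95 |
| Saab and Yılmaz [4] ($d=1$) | 5.31 | 4.31 |
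| Theorem 3 | 3.98 | 2.73 |

Hypothesis (H) is also weaker than (3), even if the matrix may be rescaled. Let $d=1$ and $N\ge K+L$. Take a matrix with RIP constant $1/2$ at order $K+L$, and append a row of ones to obtain $\Phi$. Then (H) holds with $a^2=1/2$ and $b^2=5/2$ as soon as $\tau^{2/p-1}>5$. However, the ratio $\|\Phi v\|_2^2/\|v\|_2^2$ is at least $L$ for a sum of $L$ distinct coordinate vectors, and at most $3/2$ for a difference of two. So if $L\ge\frac32\tau^{2/p-1}$, no multiple of $\Phi$ satisfies (3) for these $K$ and $L$.

### 4.2. Proofs

All the recovery proofs discussed here use feasibility and a cone inequality such as (8). They differ in how they bring in the isometry property.

The partition proof [4,6] sorts $h_{T_0^c}$ into groups $T_1,T_2,\dots$, bounds each group by its predecessor, and applies the upper B-RIP to every group from $T_2$ on. This controls only $h_{T_0\cup T_1}$. A second estimate is needed for the remaining blocks, and the two must then be combined. That last stage is the source of $\gamma$ in (5).

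The polytope proof, in its block form [10], establishes a convex decomposition by induction on the support. It then uses a weighted quadratic identity with a tuned parameter and solves a quadratic inequality. It also ends with a separate tail estimate. In return it reaches sharp thresholds on the isometry constant for $p=1$, which we do not claim.

In the proof of Theorem 3, the variance of $\Phi Z$ replaces all of these steps. Independent draws may repeat a block, so no decomposition lemma is needed to construct $Z$. Their centred cross terms vanish, so the upper bound is needed only on single blocks. Finally, $\mathbb EZ$ is the whole of $h$, so no tail remains to be estimated.

## 5. Conclusion

We have proved the recovery theorem of Yin, Li and Fang for the mixed $\ell_2/\ell_p$ model with bounded noise, under their B-RIP condition and with smaller constants. The argument consists of the sampling inequality (7) and the cone inequality (8). It covers $0<p\le1$ and requires only hypothesis (H): a lower bound $a$ on $(K+L)$-block-sparse vectors and an upper bound $b$ on single blocks, with $b^2/a^2<(L/K)^{2/p-1}$.
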